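# Queue-based pricing regulates linear-quadratic mobility-on-demand games exactly when no company is pivotal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies mobility-on-demand systems whose competing companies maximize discounted profit and know that letting users wait raises prices. Costs are quadratic, vehicles stay exactly balanced, and demand is any bounded exogenous random process. An operator posts prices that are linear in the queue errors, with gain $k$. Suppose no company is pivotal, meaning that the others can absorb any change of demand without it. We give a price rule under which an affine feedback Nash equilibrium exists, and under which every such equilibrium has bounded prices and queue error $O(1/k)$. The constant depends only on the largest nominal market share and on the accuracy of the operator's guess of the cost curvatures. A slowly growing gain drives the error to zero. If some company is pivotal, no gain matrix gives our estimate. On the networks of Zhu and Frazzoli, two companies and station-by-station prices suffice.

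## I. Introduction

In a mobility-on-demand (MoD) system, users take shared vehicles from one station to another, and fleet owners move empty vehicles to keep up with them [2]. When several companies serve the same users, their decisions must add up to a service that keeps the queues short. Zhu and Frazzoli [1] posed this coordination problem. They observed that the differential game of Altman and Başar [3] does not cover it, and they replaced the infinite-horizon game by a sequence of instantaneous games. Their companies follow a prescribed update and take the operator's multiplier as a given price.

A company that looks ahead has a reason to do otherwise. Suppose the price rises by $k$ for each waiting user and profits are discounted at rate $r$. Leaving one user behind then adds $k/r$ to the value of a unit stream of future deliveries, unless a rival picks that user up. Accurate regulation needs a large $k$, and the incentive to withhold service grows with it. This paper determines, in the linear-quadratic case, when competition removes that incentive.

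*Literature review.* Competition among fleets is studied in steady state in [4], [5]. Methods for tracking or steering generalized Nash equilibria appear in [6]–[8]. There, as in [1], the players run prescribed updates and do not exploit their effect on future prices.

The closest work on forward-looking players concerns a single queue or market. Altman and Başar [3] find the linear feedback equilibrium for one queue whose users dislike queueing errors, whereas our players profit from them. Fershtman and Kamien [9] solve a symmetric duopoly with a sticky price, and find that the feedback equilibrium stays more competitive than Cournot play as the price adjusts faster. That is the scalar form of the effect we use. The paper [10] treats identical traders with a common price impact. For matrix games the equilibria solve coupled Riccati equations, and the classical fixed-point existence results impose norm conditions [11], [12]. We know of no earlier estimate, for asymmetric games with many markets, that covers all affine equilibria uniformly in the gain and the discount rate.

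Pivotal suppliers are a standard notion in electricity markets [13]. The existence theorems for linear equilibria of multi-asset auctions in [14], [15] require three traders per asset.

*Contributions.* We solve the infinite-horizon version of the problem of [1] for quadratic costs and exogenous demand. Theorem 4.1 shows that, when no company is pivotal, a simple price rule regulates the queues in every affine equilibrium. It needs no symmetry and no bound on how fast demand varies. It also shows that equilibrium play is within $O(\ell)$ of price-taking play, where $\ell$ is the largest nominal market share. Theorem 4.2 is the converse. Corollary 4.1 turns the criterion into a connectivity test, and Corollary 4.2 restores the rate bounds of [1] for small fluctuations of demand.

The derivation of the Riccati equations is standard [12]. The main steps are Lemmas 3.3 and 3.4, which give Lyapunov functions for the queues and for the players' expectations without solving those equations.

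## II. Problem formulation

Table I lists the basic notation. We write $|\cdot|$ for Euclidean and operator norms, and we drop the player index to denote a stacked vector.

**Table I. Basic notation**

| Symbol | Meaning |
|---|---|
| $q$, $c$ | deviations of queue lengths and arrival rates |
| $u_i$, $B_iu_i$ | decision and extra deliveries of player $i$ |
| $G_i=B_iB_i^T$, $L_i$ | supply slope of player $i$, and its range |
| $\mu$, $k$, $r$ | real-time price, gain, discount rate |
| $D_i$, $\ell$, $\Gamma$ | nominal slope, largest nominal share, accuracy of the nominal slopes |

### A. Model

*1) The user queueing network.* There are $n$ stations, joined by a connected undirected graph with road set $\mathcal E$. A fraction $a_{\kappa\kappa'}$ of the users at station $\kappa$ travel to the neighboring station $\kappa'$, and $\mathsf A=(a_{\kappa\kappa'})$ is row stochastic. Users arrive at the rates $c^0+c(t)\in\mathbb R^n$. Players $i=1,\dots,N$ deliver them at the rates $\beta^{[i]}$, so the queues obey $\dot Q=c^0+c-\sum_i\beta^{[i]}$. The target is $\bar Q$, and $q=Q-\bar Q$.

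*2) The vehicle queueing network.* Player $i$ transfers empty vehicles at the rates $\alpha^{[i]}$. Let $\partial\alpha^{[i]}$ be their net inflow at the stations. As in [1], each player must keep its vehicle counts constant:

$$(I-\mathsf A^T)\beta^{[i]}=\partial\alpha^{[i]}.$$

Player $i$ can adjust its transfers, in both directions, on a set $\mathcal E_i\subseteq\mathcal E$. Its other transfers are fixed. A plan that meets these requirements is called *balanced*. The model of [1] has $\mathcal E_i=\mathcal E$.

*3) The player network.* The net cost $f_i$ of player $i$ is quadratic with positive definite Hessian. We start from a baseline equilibrium for the demand $c^0$. It consists of a price $\mu^0$ and balanced plans that serve $c^0$, each of which maximizes $\langle\mu^0,\beta^{[i]}\rangle-f_i$. Changes in deliveries from the baseline are paid at the price $\mu^0+\mu(t)$.

The balanced changes of plan form a linear space. Let $u_i$ be coordinates on it that are orthonormal for the Hessian of $f_i$, and let $B_iu_i$ be the change in deliveries. The first-order terms cancel by optimality of the baseline. The queue dynamics and the extra profit rate of player $i$ become

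$$\dot q=c-\sum_iB_iu_i,\qquad \pi_i=\langle\mu,B_iu_i\rangle-\tfrac12|u_i|^2.\tag{1}$$

Vehicle balance now holds for every choice of $u_i$. The theorems below hold for arbitrary matrices $B_i$. We set aside the bounds on the rates and the constraint $Q\ge0$ until Corollary 4.2.

### B. Our objective

The operator commits to a price rule

$$\mu(t)=k(t)Mq(t),\qquad k(t)=k_0e^{\nu t},\qquad M\succ0,\quad 0\le\nu<r.\tag{2}$$

Put $\tau(t)=\int_0^tk$. We measure queues and demands in the norm $\|q\|=(q^TMq)^{1/2}$. Then $k\|q\|$ is the dual norm of the price. The payoff of player $i$ is

$$J_i=\limsup_{T\to\infty}\mathbb E\int_0^Te^{-rt}\pi_i\,dt.$$

**Definition 2.1.** An *affine profile* consists of laws $u_i=F_i(t)\mu+g_i(t)$. Here $F_i$ is bounded, measurable and deterministic, $g_i$ is bounded and progressively measurable, and $\mathbb E\int_0^\infty e^{-rt}|\mu|^2dt<\infty$ for every $q(0)$.

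The profile is an *affine equilibrium* if, for every $q(0)$, no player can raise its payoff while the others keep their laws. A deviation may be any progressively measurable control that is mean-square integrable on bounded intervals.

**Definition 2.2.** Player $i$ is *pivotal* if $\sum_{j\ne i}L_j\ne\mathbb R^n$.

Let $\bar c$ be a bound on $\|c(t)\|$. Our objective is the estimate

$$k(t)\|q(t)\|\le C\Big(\bar c+e^{-\sigma(\tau(t)-\tau(s))}k(s)\|q(s)\|\Big),\qquad 0\le s\le t,\tag{3}$$

for every affine equilibrium and every $q(0)$, with $C,\sigma>0$ independent of $k_0$ and $r$. It says that raising the gain shortens the queues without inflating the prices.

### C. Assumptions

**Assumption 2.1.** The process $c$ is exogenous, $\|c(t)\|\le\bar c$, and $c$ is progressively measurable for a filtration $(\mathcal F_t)$ that satisfies the usual conditions and is observed by the players.

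**Assumption 2.2.** The operator has matrices $D_i\succeq0$ such that $D=\sum_iD_i\succ0$ and $\Gamma^{-1}D_i\preceq G_i\preceq\Gamma D_i$ for some $\Gamma\ge1$.

Assumption 2.1 allows anything from perfect foresight to unpredictable jumps. If the $L_i$ span $\mathbb R^n$, any matrices $D_i\succeq0$ with ranges $L_i$ satisfy Assumption 2.2 for some $\Gamma$.

Let $\ell$ be the least number such that $D_i\preceq\ell D$ for all $i$. Then $\ell=1$ if and only if some $v\neq0$ is annihilated by all but one of the $D_j$. Hence $\ell<1$ if and only if no player is pivotal.

## III. Preliminaries

In the proofs we replace $(q,c,B_i,D_i,\mu)$ by $(M^{1/2}q,\,M^{1/2}c,\,M^{1/2}B_i,\,M^{1/2}D_iM^{1/2},\,M^{-1/2}\mu)$. This preserves the game and makes $M=I$. We write $\mathbb E_t$ for expectation given $\mathcal F_t$. Statements about controls hold up to null sets.

### A. The structure of affine equilibria

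Fix an affine profile. Let $K=\sum_jB_jF_j$, and let $\Phi(s,t)$ be the transition matrix of $\dot\xi=-kK\xi$. Put

$$H_i=B_iF_i+F_i^TB_i^T-F_i^TF_i,\qquad \psi_i=B_iu_i+F_i^T(B_i^T\mu-u_i)=H_i\mu+(B_i-F_i^T)g_i,$$

and define

$$P_i(t)=\frac1{k(t)}\int_t^\infty e^{-r(s-t)}k(s)^2\,\Phi(s,t)^TH_i(s)\Phi(s,t)\,ds,\tag{4}$$

$$\lambda_i(t)=\mathbb E_t\int_t^\infty e^{-r(s-t)}k(s)\,\Phi(s,t)^T\psi_i(s)\,ds,\qquad p_i=\lambda_i-P_i\mu.\tag{5}$$

The vector $\lambda_i$ is the marginal value to player $i$ of a waiting user.

Changing $q(0)$ by $\xi$ changes $\mu$ by $k\Phi(\cdot,0)\xi$. Definition 2.1 therefore gives $\int_0^\infty e^{-rs}k^2|\Phi(s,0)|^2ds<\infty$, so both integrals converge. The same observation shows that $p_i$ does not depend on $q(0)$.

Suppose player $i$ deviates to $\tilde u_i=F_i\tilde\mu+g_i+w$, where $\tilde\mu$ is the resulting price. The queue changes by $\eta$, where $\dot\eta=-kK\eta-B_iw$ and $\eta(0)=0$. The profit rate changes by

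$$\Big[\langle B_i^T\mu-u_i,w\rangle+k\langle\psi_i,\eta\rangle\Big]+\Big[\tfrac{k^2}2\eta^TH_i\eta+k\langle(B_i^T-F_i)\eta,w\rangle-\tfrac12|w|^2\Big].\tag{6}$$

If $w$ vanishes after time $T$, Fubini's theorem gives

$$\mathbb E\int_0^\infty e^{-rt}k\langle\psi_i,\eta\rangle\,dt=-\mathbb E\int_0^Te^{-rt}\langle B_i^T\lambda_i,w\rangle\,dt.\tag{7}$$

Let $\Sigma$ be the compact convex set of tuples $(P_1,\dots,P_N)$ with $P_i\succeq0$ and $\sum_iP_i\preceq I$. Write $Y_i=I-P_i$ and $P_0=I-\sum_{i\ge1}P_i$. Sums over players never include the index $0$.

**Lemma 3.1.** *In every affine equilibrium, $u_i=B_i^T(\mu-\lambda_i)$, $F_i=B_i^TY_i$ and $g_i=-B_i^Tp_i$. Moreover $P(t)\in\Sigma$ for all $t$, and*

$$-\dot P_i=k\big(G_i-P_iG_iP_i-P_iK-K^TP_i\big)-(r-\nu)P_i,\qquad K=\sum_jG_jY_j.\tag{8}$$

*Proof.* Use the deviation $\varepsilon w$, with $w$ bounded and vanishing after some time. By (6) and (7), the derivative of the payoff at $\varepsilon=0$ is

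$$\mathbb E\int_0^\infty e^{-rt}\langle B_i^T(\mu-\lambda_i)-u_i,\,w\rangle\,dt.$$

It must vanish, so $u_i=B_i^T(\mu-P_i\mu-p_i)$. This holds for every $q(0)$ and $\Phi(t,0)$ is invertible, which identifies $F_i$ and $g_i$. Then $H_i=G_i-P_iG_iP_i$, and differentiating (4) gives (8).

The payoff that player $i$ earns after time $t$ is nonnegative, because the player could switch to $u_i=0$ at that time. This payoff is a quadratic polynomial in $q(0)$. Its leading part is $\frac12e^{-rt}k(t)\,\xi^TP_i(t)\xi$, where $\xi=\Phi(t,0)q(0)$. Hence $P_i(t)\succeq0$.

Along $\dot\xi=-kK\xi$ we have $k\sum_i\xi^TH_i\xi\le2k\,\xi^TK\xi=-\frac d{ds}|\xi|^2$. The weight $e^{-rs}k(s)$ is decreasing, so integration by parts yields

$$k(t)\sum_i\xi(t)^TP_i(t)\xi(t)\le-\int_t^\infty e^{-r(s-t)}k(s)\frac d{ds}|\xi|^2\,ds\le k(t)|\xi(t)|^2.$$

Thus $\sum_iP_i\preceq I$. ∎

For any solution of (8), we have $K+K^T-\sum_i(G_i-P_iG_iP_i)=\sum_iY_iG_iY_i$. Summing (8) over the players therefore gives

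$$-\dot P_0=k\Big(\sum_iY_iG_iY_i-P_0K-K^TP_0\Big)+(r-\nu)\sum_iP_i.\tag{9}$$

### B. Solvability of the Riccati equations

**Lemma 3.2.** *Equation (8) has a solution on $[0,\infty)$ with values in $\Sigma$. If $\nu=0$, it has a constant one.*

*Proof.* Solve (8) backward from a value in $\Sigma$ at time $T$. While the solution exists,

$$-\dot P_i=kG_i-P_iA_i-A_i^TP_i,\qquad A_i=kK+\tfrac k2G_iP_i+\tfrac{r-\nu}2I.$$

This is a linear Lyapunov equation with positive semidefinite source and terminal value. Hence $P_i\succeq0$. The same argument applied to (9) gives $P_0\succeq0$. The solution stays in $\Sigma$, so it exists on $[0,T]$. Letting $T\to\infty$ and applying the Arzelà–Ascoli theorem gives a solution on $[0,\infty)$.

If $\nu=0$, the equation is autonomous. By Brouwer's theorem, its backward flow over a time $h$ has a fixed point in $\Sigma$. Any limit of these points as $h\to0$ is a constant solution. ∎

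### C. Uniform stability of the queues

For the rest of this section, suppose that Assumption 2.2 holds, $M=D^{-1}$ and $\ell<1$. Let $P$ be any solution of (8) on $[0,\infty)$ with values in $\Sigma$. In our coordinates $\sum_iD_i=I$ and $D_i\preceq\ell I$. With $G=\sum_iG_i$, it follows that

$$|B_i|^2\le\Gamma\ell,\qquad \Gamma^{-1}I\preceq G\preceq\Gamma I,\qquad \sum_iG_i^2\preceq\Gamma^2I,\qquad \sum_iP_i^2\preceq I.\tag{10}$$

By Cauchy–Schwarz, $|K|\le|G|+|\sum_iG_iP_i|\le2\Gamma$. Set

$$m=\frac{(1-\sqrt\ell)^2}{\Gamma},\qquad m_0=\frac m{4\Gamma},\qquad \sigma=\frac{m^2}{16\Gamma}.$$

**Lemma 3.3.** *We have $m_0I\preceq P_0\preceq I$. If $\dot\xi=-kK\xi+f$, then*

$$\frac d{dt}\,\xi^TP_0\xi\le-km|\xi|^2+2\langle P_0\xi,f\rangle.\tag{11}$$

*Consequently $|\Phi(s,t)|\le m_0^{-1/2}e^{-m(\tau(s)-\tau(t))/2}$ for $s\ge t$.*

*Proof.* For any vector $\xi$,

$$\sum_i|D_i^{1/2}\xi|^2=|\xi|^2,\qquad \sum_i|D_i^{1/2}P_i\xi|^2\le\ell\sum_i|P_i\xi|^2\le\ell|\xi|^2.$$

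The triangle inequality for the stacked vectors gives $\sum_i|D_i^{1/2}Y_i\xi|^2\ge(1-\sqrt\ell)^2|\xi|^2$. Hence $\sum_iY_iG_iY_i\succeq mI$, and (11) follows from (9).

Now take $f=0$. Since $|K|\le2\Gamma$, we have $|\xi(s)|\ge e^{-2\Gamma(\tau(s)-\tau(t))}|\xi(t)|$. Integrating (11) and using $P_0\succeq0$ gives

$$\xi(t)^TP_0(t)\xi(t)\ge m\int_t^\infty k|\xi|^2ds\ge m_0|\xi(t)|^2.$$

Finally, (11) and $P_0\preceq I$ give $\frac d{dt}\xi^TP_0\xi\le-km\,\xi^TP_0\xi$. This proves the bound on $\Phi$. ∎

**Remark 3.1.** The bound $\sum_iP_i\preceq I$ says that the players together cannot earn more from a queue than the operator pays to clear it. When no player is pivotal, that sum is too small to make all of them willing to wait.

### D. Uniform stability of the expectations

It remains to control the terms $p_i$. They record what each player expects of future demand and of the other players' expectations. They will satisfy a backward linear equation whose adjoint is

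$$\dot\xi_i=-(rI+kK)\xi_i+kG_i\sum_{j\ne i}P_j\xi_j,\qquad i=1,\dots,N.\tag{12}$$

Let $\Psi(s,t)$ be the transition matrix of (12). The coupling in this system need not be small.

**Lemma 3.4.** *For $s\ge t$, we have $|\Psi(s,t)|\le m_0^{-1}e^{-\sigma(\tau(s)-\tau(t))}$.*

*Proof.* Along a solution of (12), put

$$y=\sum_iP_i\xi_i,\qquad W=\sum_i\xi_i^TP_i\xi_i-|y|^2.$$

By Cauchy–Schwarz and $\sum_iP_i\preceq I$, we have $|y|^2\le\sum_i\xi_i^TP_i\xi_i$. Thus $0\le W\le|\xi|^2$.

Write $x_i=B_i^T\xi_i$, $b_i=B_i^TP_i\xi_i$ and $h_i=B_i^Ty$. The last term of (12) equals $kB_i(h_i-b_i)$. From (8) and (12),

$$\frac d{dt}\,\xi_i^TP_i\xi_i=k\big(-|x_i|^2+|b_i|^2+2\langle b_i,h_i-b_i\rangle\big)-(r+\nu)\,\xi_i^TP_i\xi_i,$$

$$\frac d{dt}\,P_i\xi_i=k\big(-G_i\xi_i+K^TP_i\xi_i+P_iG_iy\big)-\nu P_i\xi_i.$$

Since $K^T+\sum_iP_iG_i=G$, summing the second identity gives $\dot y=k\sum_iB_i(h_i-x_i)-\nu y$. Therefore

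$$\dot W=-k\sum_i\big(|h_i-x_i|^2+|h_i-b_i|^2\big)-(r+\nu)\sum_i\xi_i^TP_i\xi_i+2\nu|y|^2\le-k\sum_i|h_i-b_i|^2.$$

Next apply (11) with $f=-r\xi_i+kB_i(h_i-b_i)$. Using $|B_i|^2\le\Gamma$, we obtain

$$\frac d{dt}\,\xi_i^TP_0\xi_i\le-\frac{km}2|\xi_i|^2+\frac{2k\Gamma}m|h_i-b_i|^2.$$

Set $\mathcal L=W+2m_0\sum_i\xi_i^TP_0\xi_i$. The terms in $|h_i-b_i|^2$ cancel, so

$$2m_0^2|\xi|^2\le\mathcal L\le2|\xi|^2,\qquad \dot{\mathcal L}\le-kmm_0|\xi|^2\le-2\sigma k\,\mathcal L.$$

The lemma follows. ∎

## IV. Real-time coordination of forward-looking players

### A. Algorithm statement

The algorithm prescribes nothing to the players. The operator does not measure or forecast demand.

> **Algorithm 1: Queue-based pricing**
>
> **Require:** the baseline, nominal slopes $D_i$, and a gain $k(t)=k_0e^{\nu t}$, all announced in advance.
>
> At each time $t$:
> 1. The operator posts $\mu(t)=k(t)D^{-1}(Q(t)-\bar Q)$.
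> 2. Each player carries out any balanced plan it likes.
> 3. The operator pays for changes in deliveries at the price $\mu^0+\mu(t)$.

### B. The closed-loop system and its performance analysis

Let $B=[B_1\ \cdots\ B_N]$. Price-taking players would choose $u=B^T\mu$. The cheapest way to serve the current demand is $u^*(t)=B^TG^{-1}c(t)$. When the rate bounds are inactive, $u^*$ is the variational equilibrium of the instantaneous game of [1] for that demand.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold and no player is pivotal. There are constants $C,\sigma>0$, with $C$ and $1/\sigma$ bounded by a universal polynomial in $\Gamma/(1-\ell)$, with the following property. For all $r,k_0>0$ and all $0\le\nu<r$ with $\nu\le\sigma k_0$, the game under Algorithm 1 satisfies:*

**(P1)** *An affine equilibrium exists. If $\nu=0$, there is one with constant matrices $F_i$.*

**(P2)** *Every affine equilibrium satisfies (3) almost surely. In particular, prices are bounded, and $Q(t)\to\bar Q$ exponentially if $\nu>0$.*

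**(P3)** *Put $R(t)=\bar c+e^{-\sigma\tau(t)}k_0\|q(0)\|$. Every affine equilibrium satisfies*

$$|u|\le CR,\qquad |u-B^T\mu|\le C\ell R.$$

*Its total cost rate exceeds the least cost of the same total deliveries by at most $\frac12(C\ell R)^2$.*

**(P4)** *If the paths of $c$ are also Lipschitz, with $\|\dot c\|\le\delta$, then every affine equilibrium satisfies*

$$\limsup_{t\to\infty}|u(t)-u^*(t)|\le C\Big(\ell\bar c+\lim_{t\to\infty}\frac\delta{k(t)}\Big).$$

**Remark 4.1.** For fixed $\Gamma$ and $\ell$, the constants do not depend on $n$, $N$, the discount rate, the gain or the law of the demand. Part (P4) quantifies the relaxation made in [1]. When shares are small and the gain is large, the instantaneous equilibrium approximates every affine equilibrium of the infinite-horizon game.

*Proof.* Take $\sigma$ from Section III-C. Since $m\ge(1-\ell)^2/(4\Gamma)$, every constant $C$ below is polynomially bounded in $\Gamma/(1-\ell)$. Its value may change from line to line.

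For $s\ge t$, the condition $\nu\le\sigma k_0$ gives $k(s)/k(t)\le e^{\sigma(\tau(s)-\tau(t))}$. Since $m/2\ge2\sigma$, Lemma 3.3 implies

$$|\Phi(s,t)|\le\frac{k(s)}{k(t)}|\Phi(s,t)|\le Ce^{-\sigma(\tau(s)-\tau(t))}.\tag{13}$$

Fix any solution $P$ of (8) with values in $\Sigma$, and put $F_i=B_i^TY_i$. By Lemma 3.1, every affine equilibrium has this form. The proof proceeds through six claims.

**Claim 1.** *For any bounded, progressively measurable $g$, the pair $(F,g)$ is an affine profile. The matrices (4) are the given $P_i$. The processes $p_i$ are bounded and satisfy*

$$p_i(t)=\mathbb E_t\int_t^\infty e^{-r(s-t)}k(s)\,\Phi(s,t)^TP_i(s)\Big(c(s)-\sum_{j\ne i}B_jg_j(s)\Big)ds.\tag{14}$$

Put $f=c-\sum_jB_jg_j$. Variation of constants gives

$$\mu(s)=\frac{k(s)}{k(t)}\Phi(s,t)\mu(t)+k(s)\int_t^s\Phi(s,t')f(t')\,dt'.\tag{15}$$

By (13), $\mu$ is bounded, so $(F,g)$ is an affine profile.

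By (8), the $s$-derivative of $e^{-rs}k\,\Phi(s,t)^TP_i\Phi(s,t)$ is $-e^{-rs}k^2\,\Phi(s,t)^TH_i\Phi(s,t)$. Integrating from $t$ to infinity gives (4).

Now insert $\psi_i=H_i\mu+P_iB_ig_i$ and (15) into (5). The first term of (15) contributes $P_i(t)\mu(t)$. In the second, exchange the integrals, which (13) permits, and apply (4) at time $t'$. The remaining integrand contains $P_if+P_iB_ig_i$, which gives (14). Boundedness of $p_i$ follows from (13).

**Claim 2.** *There is exactly one bounded $g$ for which $g_i=-B_i^Tp_i$ for all $i$. For this choice, $|p(t)|\le C\bar c$.*

By (14), such choices correspond to the bounded solutions of

$$p_i(t)=\mathbb E_t\int_t^\infty e^{-r(s-t)}k\,\Phi(s,t)^TP_i\Big(c+\sum_{j\ne i}G_jp_j\Big)ds.$$

By Lemma 6.1 in the Appendix, this holds if and only if $p$ solves, in conditional mean,

$$\dot p_i=(rI+kK^T)p_i-kP_i\sum_{j\ne i}G_jp_j-kP_ic.$$

The adjoint of the homogeneous part is (12). By Lemma 3.4 we may apply Lemma 6.1 a second time. It shows that the only bounded solution is

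$$p(t)=\mathbb E_t\int_t^\infty k(s)\,\Psi(s,t)^T\big(P_1c,\dots,P_Nc\big)(s)\,ds.$$

By (10), the stacked vector in the integrand has norm at most $\bar c$. Hence $|p|\le\bar c/(m_0\sigma)$.

From now on we use this $g$, so that $u_i=B_i^T(\mu-\lambda_i)$. By Lemma 3.1, every affine equilibrium is one of these profiles.

**Claim 3.** *(P2) holds.*

We have $f=c+\sum_jG_jp_j$. By (10) and Claim 2, $|f|\le\bar c+\Gamma|p|\le C\bar c$. Substituting this bound and (13) into (15) gives (3).

**Claim 4.** *(P1) holds.*

By Lemma 3.2, it suffices to show that the profile just constructed is an equilibrium. Write an arbitrary deviation as $\tilde u_i=F_i\tilde\mu+g_i+w$. Fix $T$, and put

$$X^2=\mathbb E\int_0^Te^{-rt}|w|^2dt.$$

We compute the discounted expected integral of (6) over $[0,T]$.

For the first bracket, replace $w$ by zero after time $T$ and apply (7). The part of the left side of (7) beyond time $T$ equals $e^{-rT}\mathbb E\langle\lambda_i(T),\eta(T)\rangle$. Since $B_i^T\mu-u_i=B_i^T\lambda_i$, the first bracket contributes $-e^{-rT}\mathbb E\langle\lambda_i(T),\eta(T)\rangle$.

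For the second bracket, use (8) and $B_i^T-F_i=B_i^TP_i$. They show that the bracket, multiplied by $e^{-rt}$, equals

$$-\frac d{dt}\Big(\tfrac12e^{-rt}k\,\eta^TP_i\eta\Big)-\tfrac12e^{-rt}|w|^2.$$

Since $P_i\succeq0$ and $\eta(0)=0$, it contributes at most $-X^2/2$.

The process $\lambda_i=P_i\mu+p_i$ is bounded. Also $\mathbb E|\eta(T)|\le C\,\mathbb E\int_0^T|w|\,dt\le Cr^{-1/2}e^{rT/2}X$. So, for some $C'$ independent of $T$ and $w$, the gain from deviating up to time $T$ is at most

$$C'e^{-rT/2}X-\tfrac12X^2\le\tfrac12C'^2e^{-rT}.$$

This tends to zero, so no deviation is profitable.

**Claim 5.** *(P3) holds.*

Claims 2 and 3 and (10) give $|\lambda|\le|\mu|+|p|\le CR$, and then $|u|\le CR$. Since $\psi_i=B_iu_i+Y_iG_i\lambda_i$, we get

$$|\psi|\le\sqrt{\Gamma\ell}\,|u|+\Gamma\ell\,|\lambda|\le C\sqrt\ell\,R.$$

The function $R$ is nonincreasing, so (5) and (13) improve the bound on $\lambda$ to $|\lambda|\le C\sqrt\ell\,R$. Thus

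$$|u-B^T\mu|=\Big(\sum_i|B_i^T\lambda_i|^2\Big)^{1/2}\le C\ell R.$$

The excess cost is half the squared norm of the projection of $u$ onto $\ker B$. Since $B^T\mu$ is orthogonal to $\ker B$, the excess is at most $\frac12|u-B^T\mu|^2$.

**Claim 6.** *(P4) holds.*

The error $z=\mu-G^{-1}c$ satisfies

$$\dot z=-kGz-kB(u-B^T\mu)+\nu\mu-G^{-1}\dot c.$$

Here $G\succeq\Gamma^{-1}I$, and $\nu|\mu|/k\to0$ whether $\nu$ is zero or positive. Claim 5 therefore gives $\limsup|z|\le C(\ell\bar c+\lim\delta/k)$. Since $u-u^*=(u-B^T\mu)+B^Tz$, the claim and the theorem follow. ∎

**Remark 4.2.** The order $\ell$ in the bound on $|u-B^T\mu|$ is sharp. Take $N\ge2$, $G_i=D_i=I/N$, $\nu=0$ and constant demand. As $r/k_0\to0$, the constant scalar solution of (8) with equal $P_i$ tends to $I/(2N-1)$. By (14), the steady-state price tends to

$$\Big(1+\frac{2N-1}{2(N-1)^2}\Big)c.$$

The price-taking value is $c$. This is the analogue of the limit computed in [9].

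### C. Pivotal players

**Theorem 4.2.** *Suppose some player is pivotal, and fix $r>0$.*

**(a)** *Let $\nu=0$ and $\bar c=0$. Fix any $M\succ0$ and any $C,\sigma>0$. For all sufficiently large $k_0$, no affine equilibrium satisfies (3) for all initial queues.*

**(b)** *Suppose Assumption 2.2 holds and the operator uses Algorithm 1 with $k_0\ge\Gamma r$. Let $q(0)=0$. For each $\bar c>0$ there is a constant demand of norm $\bar c$ for which*

$$\sup_{t\ge0}\mathbb E\|q(t)\|\ge\frac{\bar c}{8r}$$

*in every Nash equilibrium, affine or not, whose play satisfies $\mathbb E\int_0^\infty e^{-rt}(|\mu|^2+|u|^2)\,dt<\infty$.*

*Proof.* Let player $i$ be pivotal. Choose a unit vector $v$ with $B_j^Tv=0$ for all $j\ne i$.

(a) Suppose an affine equilibrium satisfies (3). The play from $q(0)=0$ then has $q\equiv0$. So the other plays solve $\dot q=-k_0Kq$, and (3) gives $|\Phi(t,s)|\le Ce^{-\sigma k_0(t-s)}$.

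Let $y$ solve $\dot y=-k_0(K-B_iF_i)y$ with $y(0)=v$. Then $\langle v,y\rangle\equiv1$. By (8),

$$\frac d{dt}\big(e^{-rt}y^TP_iy\big)=-k_0e^{-rt}|F_iy|^2.$$

Lemma 3.1 gives $0\preceq P_i\preceq I$, so $\int_0^{1/r}|F_iy|^2dt\le e/k_0$. Also

$$y(t)=\Phi(t,0)v+k_0\int_0^t\Phi(t,s)B_iF_i(s)y(s)\,ds.$$

Young's convolution inequality now bounds the $L^2[0,1/r]$ norm of $y$ by $C'/\sqrt{k_0}$, with $C'$ independent of $k_0$. This norm is at least $r^{-1/2}$, because $|y|\ge1$. Hence $k_0\le C'^2r$.

(b) Since $\sum_jD_j=I$, we have $D_iv=v$. So $v\in L_i$, and Assumption 2.2 gives a vector $\hat u$ with $B_i\hat u=v$ and $|\hat u|^2\le\Gamma$.

Take $c\equiv\bar cv$. If player $i$ uses the constant control $\bar c\hat u/2$, then $\langle v,q(t)\rangle=\bar ct/2$, whatever the others do. Its equilibrium payoff is therefore at least

$$\bar c^2\Big(\frac{k_0}{4(r-\nu)^2}-\frac\Gamma{8r}\Big).$$

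Every other player can secure zero.

The sum of the payoffs is at most the total payment $\mathbb E\int_0^\infty e^{-rt}k\langle q,c-\dot q\rangle\,dt$. The weight $e^{-rt}k$ is decreasing and $q(0)=0$, so the term in $\dot q$ contributes at most zero. The total payment is thus at most $k_0\bar c\,(r-\nu)^{-1}\sup_t\mathbb E|q(t)|$. Comparing the two bounds gives

$$\sup_t\mathbb E|q(t)|\ge\bar c\Big(\frac1{4(r-\nu)}-\frac{\Gamma(r-\nu)}{8rk_0}\Big)\ge\frac{\bar c}{8r}.\qquad∎$$

### D. Road networks and rate bounds

**Corollary 4.1.** *Let $N\ge2$.*

**(a)** *Suppose $\mathsf A$ is irreducible. Then player $i$ is pivotal if and only if the roads $\bigcup_{j\ne i}\mathcal E_j$ fail to connect the stations.*

**(b)** *Suppose $\mathcal E_i=\mathcal E$ for all $i$, and $f_i$ is separable, with curvature $\rho_i$ in each delivery and $\rho_i'$ in each transfer, as in [1]. Then Theorem 4.1 applies to the local rule*

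$$\mu_\kappa=\frac{k}{N}\,(Q_\kappa-\bar Q_\kappa),$$

*with $\ell=1/N$ and $\Gamma=\max_i\max\{1/\rho_i,\ \rho_i+\rho_i'\}$. Its constants do not depend on the network.*

*Proof.* (a) By linear duality, $v\perp L_j$ if and only if $v=(I-\mathsf A)\phi$ for a vector $\phi$ that is constant along the roads of $\mathcal E_j$. By irreducibility, $v$ determines $\phi$ up to an additive constant. So a nonzero $v$ orthogonal to all $L_j$ with $j\ne i$ exists exactly when some nonconstant $\phi$ is constant along $\bigcup_{j\ne i}\mathcal E_j$.

(b) Any change $b$ in deliveries is balanced by changing the transfer from $\kappa'$ to $\kappa$ by $a_{\kappa\kappa'}b_\kappa$. These changes have norm at most $|b|$. So $G_i$ is invertible, and the least quadratic cost $\frac12b^TG_i^{-1}b$ lies between $\frac12\rho_i|b|^2$ and $\frac12(\rho_i+\rho_i')|b|^2$. Take $D_i=I$. ∎

**Remark 4.3.** Instantaneous market clearing behaves differently. Suppose two players with $G_i\succ0$ report linear supply curves $S_i\mu$, and the operator equates supply and demand at each instant. The reply to $S_2\succ0$ that is optimal for all demands is $S_1=(G_1^{-1}+S_2^{-1})^{-1}\prec S_2$. Likewise $S_2\prec S_1$, so no equilibrium with positive definite slopes exists. This is the familiar reason for requiring three traders in [14], [15]. Pricing through the queue needs only two.

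Finally, consider the *constrained game*. Each plan must stay in a box, as in [1], and the queues must stay nonnegative. The operator closes the real-time market the first time $k(t)\|q(t)\|$ reaches a level $\bar\mu$. The game then ends, with no further profit.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $k_0\ge1$, $\bar Q>0$ and $q(0)=0$. Suppose the adjustable rates of the baseline lie strictly inside their bounds. Then there are $\bar\mu,c_*>0$, independent of $r$, $k_0$ and $\nu$, with the following property. If $\bar c\le c_*$, every affine equilibrium is a Nash equilibrium of the constrained game, and the market never closes along its play.*

*Proof.* Before the market closes, $|F_j\mu+g_j|\le C(\bar\mu+\bar c)$ and $\|q\|\le\bar\mu$, whatever a deviating player does. For small $\bar\mu$ and $c_*$, the laws are therefore feasible and the queues are positive. If also $Cc_*<\bar\mu$, then (P2) shows that equilibrium play never closes the market.

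A deviation in the constrained game earns the same payoff as the unconstrained deviation that switches to $u_i=0$ at the closing time. That deviation is not profitable. ∎

## V. Conclusions

In the linear-quadratic MoD game, prices that are linear in the queues can achieve the uniform estimate (3) if and only if no company is pivotal. In that case the companies need not care about the queues or follow an algorithm, and their patience does not weaken the guarantee.

The results assume quadratic costs, exogenous demand and a common discount rate, whereas [1] allows general smooth costs and queue-dependent demand. Like [1], we omit travel times. The guarantee concerns affine equilibria, and we do not claim that these are unique. It does not cover nonlinear equilibria, which can sustain nearly collusive prices in the scalar sticky-price model [16].

## VI. Appendix

### An instrumental result

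Let $A(t)$ be a continuous deterministic matrix, and let $p$ and $f$ be bounded and progressively measurable. For $t_0\ge0$ and an event $\Omega_0\in\mathcal F_{t_0}$, put $\hat p(t)=\mathbb E[\mathbf 1_{\Omega_0}p(t)]$, and define $\hat f$ in the same way. We say that $p$ solves $\dot p=Ap-kf$ *in conditional mean* if $\dot{\hat p}=A\hat p-k\hat f$ on $[t_0,\infty)$ for every such $t_0$ and $\Omega_0$.

**Lemma 6.1.** *Let $\Theta$ be the transition matrix of $\dot\xi=-A^T\xi$. Suppose $|\Theta(s,t)|\le C_0e^{-\sigma_0(\tau(s)-\tau(t))}$ for $s\ge t$, with $\sigma_0>0$. Then $p$ solves $\dot p=Ap-kf$ in conditional mean if and only if, for every $t$,*

$$p(t)=\mathbb E_t\int_t^\infty k(s)\,\Theta(s,t)^Tf(s)\,ds.$$

*Proof.* A solution $\hat p$ satisfies $\frac d{ds}\big(\Theta(s,t)^T\hat p(s)\big)=-k(s)\,\Theta(s,t)^T\hat f(s)$. Hence the deterministic equation has exactly one bounded solution, namely

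$$\hat p(t)=\int_t^\infty k(s)\,\Theta(s,t)^T\hat f(s)\,ds.$$

The formula in the lemma implies this identity by the tower property. Conversely, this identity at $t=t_0$, for all $\Omega_0\in\mathcal F_{t_0}$, is the formula in the lemma. ∎
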